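# Quasi-Analyticity Decides Fast Convergence in Offline Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when smoothness alone gives fast convergence in offline reinforcement learning (RL). We assume that the optimal action-value function lies in a Denjoy–Carleman class, an infinite-dimensional class defined by the growth of derivatives. We also assume that state densities are bounded and that the dataset covers the optimal action at every state. No gap or margin condition is imposed.

If the class is quasi-analytic, as the class of all real-analytic functions is, one algorithm has regret $N^{-1+o(1)}$ on every fixed instance, where $N$ is the sample size. If it is not, every algorithm has regret at least $N^{-1/2-o(1)}$ infinitely often on some fixed instance. Both exponents are sharp, and the same algorithm attains the optimal worst-case exponent $1/2$ in every class. The algorithm is pessimistic relative to a signed benchmark policy, which is built by Richardson extrapolation and analyzed through resolution of singularities.

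## 1 Introduction

*Offline decision making* asks for a good policy from data that the learner did not collect. Worst-case theory gives regret of order $N^{-1/2}$, while observed learning curves are often much steeper (Hu et al., 2021). Mao & Zhang (2024) sought a general explanation. They proposed that a minimax rule, Empirical Decision with Divergence (EDD), converges at rate $1/N$ as soon as the optimal policy is covered. They left infinite classes as an open direction.

A uniform $1/N$ regret bound is impossible even for two models (Section 6). What can be hoped for is a fast rate on each fixed instance, which is also what a learning curve measures. The established route to such rates is a *margin condition*: the states where the action gap lies in $(0,t]$ have mass $O(t^\alpha)$. Greedy policies then have regret $O(N^{-(1+\alpha)/2})$. However, $\alpha$ can be arbitrarily small even when the value function is a polynomial. This raises a first question:

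> *Can one algorithm converge at rate nearly $1/N$ on every instance of a nonparametric class, whatever its margin?*

Every class considered below admits regression at rate $N^{-1/2+o(1)}$, so estimation rates do not distinguish between them. This raises a second question:

> *Which property of a smoothness class decides whether fast convergence is possible?*

The answer to the first is yes, and the answer to the second is quasi-analyticity. Our contributions are the following.

1. We give an algorithm, Extrapolated Decision with Divergence (XDD), made of ridge regressions and convex programs.
   - (Theorem 1) Its worst-case regret is $N^{-1/2+o(1)}$ in every Denjoy–Carleman class.
   - (Theorem 2) Its regret is $N^{-1+o(1)}$ on every instance of a quasi-analytic class, even if suboptimal actions are never logged.
2. (Theorem 3) We show that neither exponent can be improved, and that without quasi-analyticity no exponent above $1/2$ holds on all instances.

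**Table 1.** Summary of the regret bounds.

| Type | Classes | Holds | Regret | Location |
|---|---|---|---|---|
| Upper | all | in the worst case | $N^{-1/2+o(1)}$ | Theorem 1 |
| Upper | quasi-analytic | on every instance | $N^{-1+o(1)}$ | Theorem 2 |
| Lower | all | in the worst case | $N^{-1/2}$ | Theorem 3(a) |
| Lower | all | on some instance, infinitely often | $N^{-1}$ | Theorem 3(b) |
| Lower | not quasi-analytic | on some instance, infinitely often | $N^{-1/2}/\log N$ | Theorem 3(c) |
| Earlier upper | linear, full feature coverage | under margin $\alpha$ | $N^{-(1+\alpha)/2}$ | Hu et al. (2021) |

### 1.1 Organization of This Paper

Sections 2 and 3 define the function classes and the learning problem. Section 4 describes XDD, Section 5 gives its fast rate, and Section 6 gives the lower bounds. All proofs are in the appendices.

### 1.2 Related Works

**General Function Approximation.** Complexity measures for offline problems have been developed by Mao & Zhang (2024), Liu et al. (2026) and Di et al. (2027). The last work characterizes the worst-case sample complexity of convex offline bandits up to doubly logarithmic factors. Worst-case exponents cannot detect our dichotomy, since they equal $1/2$ on both sides of it.

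**Faster Rates from Gaps and Margins.** Audibert & Tsybakov (2007) proved margin-dependent rates for plug-in classifiers, and Hu et al. (2021) proved them for offline RL. These are the closest earlier results. Gap-dependent tabular bounds appear in Wang et al. (2022). Without a margin condition, Luedtke & Chambaz (2020) obtain regret $o_P(N^{-1/2})$ at a fixed distribution. As in their work, our regret is a second-order quantity.

**Rates on Fixed Instances.** Our notion of rate follows Antos & Lugosi (1998) and Bousquet et al. (2021). Hanneke & Moran (2026) classify these rates for agnostic classification. They restrict the hypothesis class, whereas we restrict the environment and compete with all policies.

**Origins of the Techniques.** The regression step is pessimistic value iteration (Jin et al., 2021). Pessimism relative to a reference policy comes from Cheng et al. (2022) and Bhardwaj et al. (2023). Richardson extrapolation of a smoothing parameter is used by Chizat et al. (2020) and Bach (2021), and smoothing of the optimal value by Whitehouse et al. (2025). We choose the smoothing level in the manner of Lepski (1990).

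The meromorphic continuation behind Lemma 2 is due to Bernstein & Gelfand (1969) and Atiyah (1970), and it underlies singular learning theory (Watanabe, 2009). Lemma 3 follows Pawłucki & Pleśniak (1986); see also Pierzchała (2005). Our new step is to estimate the *moments of the optimal policy* at a nearly parametric rate, for any margin, and to convert that estimate into a policy.

## 2 Preliminaries on Denjoy–Carleman Classes

Let $\mathcal S=[0,1]^n$. Unless indicated otherwise, integrals and norms are over $\mathcal S$ with Lebesgue measure.

A *weight sequence* $W=(W_k)_{k\ge0}$ is nondecreasing and log-convex, with $W_0=1$ and $\sup_{k\ge1}(W_{k+1}/W_k)^{1/k}<\infty$.

**Definition 1.** A function $f$ belongs to $\mathcal C_W$ if it is smooth on an open neighborhood of $\mathcal S$ and, for some $R\ge1$, satisfies there
$$|\partial^\beta f|\le R^{|\beta|+1}\,|\beta|!\,W_{|\beta|}\qquad\text{for all multi-indices }\beta. \tag{1}$$
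The class is *quasi-analytic* if
$$\sum_{k\ge1}\frac{W_{k-1}}{kW_k}=\infty. \tag{2}$$

By the Denjoy–Carleman theorem, (2) holds exactly when members of the class are determined on $\mathcal S$ by their Taylor series at one point. For example:

- $W_k=1$ gives all real-analytic functions, a quasi-analytic class;
- $W_k=\prod_{i=1}^k\log^\tau(i+e)$ with $\tau>0$ is quasi-analytic exactly when $\tau\le1$;
- $W_k=(k!)^\tau$ with $\tau>0$ gives the Gevrey classes, which are not quasi-analytic.

## 3 Framework: Offline RL with a Smooth Optimal Value Function

Consider a Markov decision process (MDP) with state space $\mathcal S$, actions $\{1,\dots,A\}$ where $A\ge2$, horizon $H$, and rewards in $[0,1]$. Write $Q^\star_{h,a}(s)$ and $V^\star_h(s)$ for the optimal value functions. Let $\pi^\star_h$ be greedy for $Q_h^\star$, with ties broken by some fixed order that the learner need not know. The regret of a policy $\pi$ is $\mathrm{Reg}(\pi)=J(\pi^\star)-J(\pi)$, where $J$ is the expected return.

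For each step $h$, the dataset contains $N$ i.i.d. transitions $(s_i,a_i,r_i,s_i')$ with $(s_i,a_i)\sim d_h$. The samples for different steps are independent, which can be arranged for trajectory data by splitting it into $H$ groups.

An *instance* is an MDP together with distributions $(d_h)$ satisfying the following three assumptions.

**Assumption 1 (Realizability).** Every $Q^\star_{h,a}$ belongs to $\mathcal C_W$. We write $R$ for a common constant in (1).

**Assumption 2 (Bounded Densities).** The initial distribution and all transition distributions have densities bounded by some $B<\infty$.

**Assumption 3 (Coverage).** For some $c_0>0$, all $h,a$ and all Borel sets $U\subseteq\mathcal S$,
$$d_h(U\times\{a\})\ge c_0\,\mathrm{vol}\big(U\cap\{\pi_h^\star=a\}\big).$$

The learner knows only $n$, $A$, $H$ and $W$.

**Remark 1.** Assumptions 2 and 3 imply single-policy concentrability with constant $B/c_0$. Conversely, concentrability of $\pi^\star$ implies Assumption 3 when the state densities under $\pi^\star$ are bounded below. We do not assume Bellman completeness or any smoothness of $d_h$.

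## 4 Algorithm: Extrapolated Decision with Divergence (XDD)

An example shows the difficulty. Suppose that the advantage of one action over another is $f(s)=(s-\frac12)^k$ with $k$ odd. Acting greedily on the estimate $f-\delta$ costs regret of order $\delta^{1+1/k}$, far more than $\delta^2$.

The soft rule $1-e^{-f_+/\eta}$ is stable under such errors, but biased. When integrated against a smooth function, its bias expands in powers $\eta^{1/k},\eta^{2/k},\dots$. A signed combination of several values of $\eta$ cancels as many of these terms as we wish. The combination need not be a policy, but its moments are close to those of the optimal policy. XDD uses it as a benchmark.

**Parameters.** Let $\mathcal P$ be the space of polynomials of total degree at most $D$. We choose $D=N^{o(1)}$, depending only on $n$ and $W$, so that every function satisfying (1) is uniformly within $1/N$ of $\mathcal P$ once $N$ is large in terms of $R$. Appendix A gives the choice. Put
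$$L=\exp\sqrt{\log D\,\log N},\qquad \delta_h=L^{H-h+1}/\sqrt N,\qquad m=\lceil\log\log N\rceil .$$
Then $L=N^{o(1)}$, and $L$ eventually exceeds every fixed power of $D\log N$.

Define coefficients $\gamma_k$ and a signed step function $\Theta_m$ by
$$P_m(t)=\sum_k\gamma_kt^k=\prod_{i,i'=1}^m\left(\frac{t-2^{-i/i'}}{1-2^{-i/i'}}\right)^{n},\qquad \Theta_m(y)=\sum_k\gamma_k\big(1-e^{-2^ky}\big).$$
We have $\sum_k\gamma_k=1$. Since $1-2^{-1/m}\ge1/(2m)$, we also have
$$\Lambda_m:=\sum_k2^k|\gamma_k|\le(6m)^{nm^2}=N^{o(1)}.$$
On $[0,\infty)$, the function $\Theta_m$ is bounded by $\Lambda_m$ and is $\Lambda_m$-Lipschitz.

Set $\widehat V_{H+1}=0$. For $h=H,\dots,1$, XDD performs the four steps below. We suppress $h$ where possible.

**Step 1: Regression.** For $g\in\mathcal P$, $s\in\mathbb R^n$ and a bounded function $v$, define
$$\|g\|_a^2=\frac1N\sum_{i:a_i=a}g(s_i)^2+\frac LN\int g^2,\qquad \ell_a(s)=\sup_{\|g\|_a\le1}|g(s)|,\qquad \|v\|_{a,*}=\sup_{\|g\|_a\le1}\int gv .$$
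With $y_i=r_i+\widehat V_{h+1}(s_i')$, let
$$\widehat Q_a=\arg\min_{g\in\mathcal P}\Big[\sum_{i:a_i=a}(g(s_i)-y_i)^2+L\int g^2\Big].$$
Let $\widehat V_h$ be $\max_a(\widehat Q_a-\delta_h\ell_a)$ clipped to $[0,H]$. The confidence set is
$$\mathcal Q=\{Q\in\mathcal P^A:\|Q_a-\widehat Q_a\|_a\le\delta_h\text{ for all }a\}.$$

**Step 2: Trusted actions.** Take the indicator of the set of $s\in\mathbb R^n$ such that $\ell_a\le L$ throughout the ball of radius $1/L$ about $s$. Convolve it with a standard mollifier of radius $1/L$, and call the result $\kappa_a$. Then
$$0\le\kappa_a\le1,\qquad \kappa_a(s)>0\implies\ell_a(s)\le L,\qquad \|\kappa_a\|_{C^l}\le C_lL^l. \tag{3}$$

**Step 3: Signed benchmarks.** Given $q\in\mathbb R^A$, write $I_{ab}=\mathbf 1\{q_a>q_b\}$. Suppose each action $b$ is kept independently with probability $\kappa_b$. The probability that $a$ is the first maximizer of $q$ among the kept actions is
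$$\kappa_a\prod_{b<a}(1-\kappa_b+\kappa_bI_{ab})\prod_{b>a}(1-\kappa_bI_{ba})=:\sum_Eu_{a,E}\prod_{(b,b')\in E}I_{bb'}. \tag{4}$$
The right side expands the left side in the indicators, and has $2^{A-1}$ terms. Each coefficient $u_{a,E}$ is a polynomial in the $\kappa_b$ with $|u_{a,E}|\le1$. It contains the factor $\kappa_a$, and the factor $\kappa_b$ for every action $b$ occurring in $E$.

For each integer $j\ge4$, set $\eta_j=N^{-1/j}$ and
$$\widetilde\pi^j_a=u_{a,\emptyset}+\sum_{E\ne\emptyset}u_{a,E}\;\Theta_m\Big(\eta_j^{-1}\prod_{(b,b')\in E}(\widehat Q_b-\widehat Q_{b'})_+\Big). \tag{5}$$

**Step 4: Decision.** A *rule* is a measurable map $\pi$ from $\mathcal S$ to distributions on actions. Write $\langle Q,\pi\rangle=\sum_a\int Q_a\pi_a$, also for signed $\pi$. Define
$$\boxed{\ \Phi_j(\pi)=\max_{Q\in\mathcal Q}\langle Q,\widetilde\pi^j-\pi\rangle,\qquad \mathcal G_j=\Big\{\text{rules }\pi:\ \Phi_j(\pi)\le\min_{\text{rules }\pi'}\Phi_j(\pi')+N^{-1+2/j}\Big\}.\ }$$
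Output a rule $\widehat\pi_h\in\mathcal G_4\cap\dots\cap\mathcal G_{\bar\jmath}$, where $\bar\jmath\le N$ is the largest index for which this intersection is nonempty.

Each $\Phi_j$ is a convex function of $N^{o(1)}$ polynomial moments of $\pi$. These moments range over a compact convex set, so the minima exist and the output can be chosen measurably.

Like EDD, XDD minimizes the largest shortfall over statistically plausible candidates. EDD with the regret loss measures shortfall from each candidate's own optimal value, which is nonsmooth in the candidate. XDD measures it from $\langle Q,\widetilde\pi^j\rangle$, which is linear in $Q$.

### 4.1 Guarantees of XDD for Every Class

Let $\mathrm{Gap}_h(\pi)=\int V_h^\star-\langle Q_h^\star,\pi\rangle\ge0$, and call a rule *optimal* if its gap is zero. The performance difference identity and Assumption 2 give
$$\mathrm{Reg}(\widehat\pi)=\sum_h\mathbb E^{\widehat\pi}\big[V^\star_h(s_h)-Q^\star_{h,a_h}(s_h)\big]\le B\sum_h\mathrm{Gap}_h(\widehat\pi_h). \tag{6}$$
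The next lemma controls the gap by the product of the regression error and the benchmark error.

**Lemma 1.** For $N$ large in terms of $(n,A,H,W,R,B,c_0)$, the following holds with probability at least $1-1/N$. For every $h$, every $j\ge4$, every rule $\pi$ and every optimal rule $\pi^\circ$,
$$\mathrm{Gap}_h(\pi)\le\Phi_j(\pi)-\Phi_j(\pi^\circ)+e_j(\pi^\circ),\qquad e_j(\pi^\circ):=2\delta_h\sum_a\|\pi^\circ_a-\widetilde\pi^j_a\|_{a,*}+\frac2N. \tag{7}$$

A crude bound on the benchmark error already gives the worst-case rate.

**Theorem 1.** For every weight sequence $W$, XDD satisfies $\mathbb E\,\mathrm{Reg}(\widehat\pi)\le N^{-1/2+o(1)}$, uniformly over all instances with given $R$, $B$ and $c_0$.

## 5 Fast Convergence Rates for XDD under Quasi-Analyticity

The following is our main result.

**Theorem 2.** Suppose that $\mathcal C_W$ is quasi-analytic. For every instance and every $\varepsilon>0$, there is $N_0$ such that for all $N\ge N_0$, XDD satisfies
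$$\mathrm{Reg}(\widehat\pi)\le N^{-1+\varepsilon}\qquad\text{with probability at least }1-1/N.$$
In particular, $\mathbb E\,\mathrm{Reg}(\widehat\pi)\le N^{-1+o(1)}$ on every instance.

The proof rests on two deterministic lemmas. In both, $f_1,\dots,f_p$ belong to a quasi-analytic class $\mathcal C_W$, and
$$\Omega=\{s\in(0,1)^n:f_1(s)>0,\dots,f_p(s)>0\}$$
is nonempty. The first lemma says that the signed step function has negligible bias, however degenerate the zeros of the $f_i$ are.

**Lemma 2 (Cancellation).** Let $w=f_1\cdots f_p$. For every $K>0$ there are $l$, $m_0$ and $C$ such that, for all $m\ge m_0$, $\eta\in(0,1]$ and $\psi\in C^\infty(\mathcal S)$,
$$\Big|\int_\Omega\psi\,\big(1-\Theta_m(w/\eta)\big)\Big|\le C\Lambda_m\,\eta^K\|\psi\|_{C^l}.$$

The second says that data inside $\Omega$ control a polynomial slightly beyond $\Omega$, even near cusps. This is why logging only optimal actions suffices.

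**Lemma 3 (Extension).** There is $C$ such that, for all $D\ge2$ and all polynomials $g$ of degree at most $D$,
$$g(s)^2\le D^C\int_\Omega g^2\qquad\text{whenever }\operatorname{dist}(s,\Omega)\le D^{-C}.$$

**Remark 2.** The threshold $N_0$ must depend on the instance, by Theorem 3(a). We do not give an explicit bound on it, and it may be very large. Theorem 1 applies regardless of $N_0$.

**Comparison with Margin-Based Results.** For the advantage $(s-\frac12)^k$, the margin exponent is $1/k$. The bounds of Audibert & Tsybakov (2007) and Hu et al. (2021) then give $N^{-1/2-1/(2k)}$, even with a parametric estimate and all actions covered. XDD gives $N^{-1+o(1)}$ for every $k$, without knowing $k$ or a parametric form. Instances with margin exponent above one can admit faster rates than Theorem 2 states.

### 5.1 Specializing to Concrete Models

Suppose the mean rewards and the transition densities $s\mapsto p_h(s'\mid s,a)$ satisfy (1) on a common neighborhood, with $R$ independent of $s'$. Differentiating the Bellman equation under the integral sign then gives Assumption 1. For $W_k=1$, this covers analytic rewards with an arbitrary analytic drift and Gaussian noise conditioned to stay in $\mathcal S$. Assumption 1 also holds for linear MDPs with analytic features, which XDD need not know.

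Theorem 2 also applies to binary classification. Pair each example with a random guess, and reward correct guesses. If the feature density is bounded above and below on $\mathcal S$, one procedure has excess risk $N^{-1+o(1)}$ for every analytic regression function, with no noise condition.

## 6 Complementing the Upper Bounds with Lower Bounds

### 6.1 Lower Bounds under Full Coverage

**Theorem 3.** Fix $n,A,H,W$ and any algorithm. The following statements hold, using only instances with uniform states and uniform logging.

(a) For each $N$ there are two instances, with constant value functions and not depending on the algorithm, such that on one of them $\mathrm{Reg}\ge1/(16\sqrt N)$ with probability at least $1/4$.

(b) On some fixed instance with affine value functions, $\limsup_NN\,\mathbb E\,\mathrm{Reg}>0$.

(c) If $\mathcal C_W$ is not quasi-analytic, then on some fixed instance $\limsup_N\sqrt N\log N\;\mathbb E\,\mathrm{Reg}>0$.

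**Remark 3.** Part (a) uses two models and constant coverage. So the bound of order $C_{\pi^\star}\log(|\mathcal M|/\delta)/N$ in the offline RL proposition of Mao & Zhang (2024, Section 5) cannot hold as stated. (A Bernoulli reward can be encoded by one extra transition.) Their sequential theorem requires the loss to be the expectation of a function that does not depend on the model. The regret $J_M^\star-J_M(\pi)$ need not have that form.

### 6.2 Comparing the Upper and Lower Bounds

Let $\rho(W)$ be the supremum of all $\rho$ such that some algorithm has $\mathbb E\,\mathrm{Reg}=O(N^{-\rho})$ on every instance, with a constant that may depend on the instance. Theorems 1–3 determine it.

**Corollary 1.** For every weight sequence,
$$\rho(W)=\begin{cases}1&\text{if }\ \sum_{k\ge1}W_{k-1}/(kW_k)=\infty,\\[2pt] 1/2&\text{otherwise.}\end{cases}$$
XDD attains every exponent below $\rho(W)$.

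No intermediate exponent occurs. For $W_k=\prod_{i\le k}\log^\tau(i+e)$, the exponent is $1$ at $\tau=1$ and drops to $1/2$ for every $\tau>1$.

## 7 Conclusion

Among Denjoy–Carleman classes, fast convergence on every instance is possible exactly when the class has no nonzero bump functions. A class with bumps can hide a new hard decision at each of infinitely many scales. In a class without them, the smoothing bias has a rigid expansion that extrapolation removes.

Three questions remain open here. The first is whether the factor $N^{o(1)}$ can be removed or made polylogarithmic. The second is what happens with continuous actions. The third is whether Assumption 3 can be relaxed to single-policy concentrability when the optimal state density vanishes on part of the space.

## A Some Classical Results

**Fact 1 (Resolution of Singularities).** Let $\mathcal C_W$ be quasi-analytic. Take finitely many functions $f_i\in\mathcal C_W$, none identically zero on $\mathcal S$. There are finitely many smooth maps $\sigma$ from $(-2,2)^n$ into the common domain of the $f_i$, each with a nonnegative function $\chi_\sigma\in C_c^\infty((-1,1)^n)$, such that:

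1. every $f_i\circ\sigma$, and the Jacobian determinant $\operatorname{Jac}\sigma$, is a monomial times a smooth nowhere-zero function;
2. for every bounded measurable $g$ supported in $\mathcal S$,
$$\int g=\sum_\sigma\int_{(-1,1)^n}(g\circ\sigma)\,\chi_\sigma\,|\operatorname{Jac}\sigma|.$$

This is the theorem of Bierstone & Milman (2004, Section 5), applied to $\prod_if_i$ and written in charts with a partition of unity. The analytic case is due to Hironaka (1964). In particular, each $f_i$ has a null zero set in $\mathcal S$. Our upper bounds use quasi-analyticity only through this fact.

**Fact 2 (Polynomial Inequalities).** The Legendre expansion and Markov's inequality give, for $g\in\mathcal P$ and $l\ge0$,
$$\|g\|_{C^l}\le(2D^2)^l(D+1)^n\|g\|_{L^2}.$$
Jackson's theorem gives constants $J_k\ge1$, depending only on $n$ and $k$, such that
$$\inf_{g\in\mathcal P}\|f-g\|_\infty\le J_kD^{-k}\|f\|_{C^k}.$$

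*Choice of $D$.* Let $k$ be the largest positive integer with $J_kk^kk!W_k\le N$, or $k=1$ if there is none. Set $D=\lceil N^{2/k}\rceil$. Since $k\to\infty$, we have $D=N^{o(1)}$. Under (1), the approximation error is at most $J_kR^{k+1}k!W_k/N^2$. This is at most $1/N$ once $R^{k+1}\le k^k$.

**Fact 3 (Matrix Chernoff; Tropp, 2012).** Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\|X_i\|\le b$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-de^{-1/(8b)}$.

**Fact 4 (Bump Functions; Hörmander, 1983, Theorem 1.3.5).** Let $t_0\ge t_1\ge\dots>0$ be summable. There is a smooth $u\ge0$, supported in $[0,\sum_it_i]$, with $\int_{\mathbb R} u=1$ and $|u^{(k)}|\le2^k/(t_0\cdots t_k)$ for all $k$.

## B Proofs for Section 4

Here "large $N$" means large in terms of $(n,A,H,W,R,B,c_0)$. At each step $h$, fix polynomials $\overline Q_a\in\mathcal P$ with $\|\overline Q_a-Q^\star_{h,a}\|_\infty\le1/N$.

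### B.1 A Helper Lemma

**Lemma 4.** For large $N$, there is an event $\mathcal E$ of probability at least $1-1/N$ on which, at every step $h$, we have $\overline Q\in\mathcal Q$ and
$$\|g\|_a^2\ge\frac{c_0}2\int_{\{\pi_h^\star=a\}}g^2\qquad\text{for all }a\text{ and }g\in\mathcal P. \tag{8}$$
Consequently, on $\mathcal E$,
$$|\widehat Q_a-Q^\star_{h,a}|\le\delta_h\ell_a+1/N\quad\text{on }\mathcal S. \tag{9}$$

*Proof.* Let $\phi$ be the vector formed by an $L^2$-orthonormal basis of $\mathcal P$. Its dimension is $d\le(D+1)^n$, and $|\phi|\le(D+1)^n$ on $\mathcal S$. The matrix of the quadratic form $\|\cdot\|_a^2$ is
$$\Sigma_a=\frac1N\sum_{i=1}^N\Big(\mathbf 1\{a_i=a\}\phi(s_i)\phi(s_i)^\top+\frac LNI\Big).$$
After conjugation by $(\mathbb E\Sigma_a)^{-1/2}$, each of the $N$ summands has norm at most $(D+1)^{2n}/L+1/N$. By Fact 3, $\Sigma_a\succeq\frac12\mathbb E\Sigma_a$ for all $h,a$, except with probability $o(1/N)$. Assumption 3 now gives (8).

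Since $\ell_a^2=\phi^\top\Sigma_a^{-1}\phi$, inequality (8) implies
$$\int\ell_{\pi_h^\star(s)}(s)^2\,ds=\sum_a\operatorname{tr}\Big(\Sigma_a^{-1}\int_{\{\pi^\star_h=a\}}\phi\phi^\top\Big)\le\frac{2Ad}{c_0}.$$
If $\overline Q\in\mathcal Q$ at step $h$, then (9) holds there. It follows that $-1/N\le V_h^\star-\widehat V_h\le2\delta_h\ell_{\pi_h^\star}+1/N$, and hence
$$\|\widehat V_h-V^\star_h\|_{L^1}\le2\delta_h\sqrt{2Ad/c_0}+1/N. \tag{10}$$

We prove $\overline Q\in\mathcal Q$ by backward induction, noting that (10) is trivial at step $H+1$. Condition on the data of later steps and on the pairs $(s_i,a_i)$ of step $h$. By the Bellman equation,
$$y_i=\overline Q_{a_i}(s_i)+b_i+\xi_i,\qquad |b_i|\le\zeta:=1/N+B\|\widehat V_{h+1}-V^\star_{h+1}\|_{L^1}.$$
The $\xi_i$ are independent and centered, and each has range of length at most $H+1$. The normal equations give
$$\|\widehat Q_a-\overline Q_a\|_a\le\zeta+(H+1)\sqrt{L/N}+\Big|\frac1N\sum_{i:a_i=a}\Sigma_a^{-1/2}\phi(s_i)\xi_i\Big|.$$

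Each coordinate of the last vector is a weighted sum of the $\xi_i$ whose squared weights total at most $1/N$. By Hoeffding's inequality, the last term is at most $(H+1)\sqrt{d\log N/N}$, except with probability $2d/N^2$.

Finally, $\delta_h=L\delta_{h+1}\ge L/\sqrt N$, and $L$ outgrows every power of $d\log N$. Together with (10) at step $h+1$, this shows that all three terms are $o(\delta_h)$. A union bound over $h$ and $a$ finishes the proof. ∎

### B.2 Proof of Lemma 1

Work on $\mathcal E$. Since $\overline Q\in\mathcal Q$, we have $\Phi_j(\pi)\ge\langle\overline Q,\widetilde\pi^j-\pi\rangle$. Every $Q\in\mathcal Q$ satisfies $\|Q_a-\overline Q_a\|_a\le2\delta_h$, so
$$\Phi_j(\pi^\circ)\le\langle\overline Q,\widetilde\pi^j-\pi^\circ\rangle+2\delta_h\sum_a\|\pi_a^\circ-\widetilde\pi_a^j\|_{a,*}.$$
Subtract the two inequalities and use $\langle\overline Q,\pi^\circ-\pi\rangle\ge\mathrm{Gap}_h(\pi)-2/N$. ∎

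### B.3 Proof of Theorem 1

Work on $\mathcal E$ and take $\pi_a^\circ=\mathbf 1\{\pi_h^\star=a\}$. By (8) and Cauchy–Schwarz, $\|\pi^\circ_a\|_{a,*}\le\sqrt{2/c_0}$.

The function $\widetilde\pi_a^4$ is bounded by $2^A\Lambda_m$, and it vanishes where $\ell_a>L$. Hence $\|\widetilde\pi^4_a\|_{a,*}\le2^A\Lambda_mL$, and so $e_4(\pi^\circ)\le N^{-1/2+o(1)}$.

Since $\widehat\pi_h\in\mathcal G_4$, inequality (7) gives $\mathrm{Gap}_h(\widehat\pi_h)\le N^{-1/2}+e_4(\pi^\circ)$. Now apply (6). The complement of $\mathcal E$ contributes at most $H/N$ to the expected regret. ∎

## C Proofs for Section 5

For Lemmas 2 and 3, apply Fact 1 to the *defining functions* of $\Omega$: the $f_i$, together with $s_\nu$ and $1-s_\nu$ for $\nu\le n$. In each chart, the defining functions and the Jacobian have constant sign on every open orthant. So each open orthant is mapped either into $\Omega$ or into its complement. Call orthants of the first kind *inner*. When considering an inner orthant, we reflect coordinates so that it is the positive one.

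### C.1 Proof of Lemma 2

Increase $K$ so that it is irrational and larger than $1$. Since $\sum_k\gamma_k=1$, Fact 1 writes the integral as a finite sum over inner orthants of terms
$$T=\int_{[0,1]^n}\Psi(x)\sum_k\gamma_k\exp\big(-2^kx^\alpha u(x)/\eta\big)\,dx .$$
Here $w\circ\sigma=x^\alpha u$ with $u>0$, and $\Psi=(\psi\circ\sigma)\chi_\sigma|\operatorname{Jac}\sigma|$. The function $\Psi$ is smooth on $[0,1]^n$, because the Jacobian does not change sign there. It vanishes near the faces $x_\nu=1$ and satisfies $\|\Psi\|_{C^l}\le C_l\|\psi\|_{C^l}$.

Let $\bar\alpha=\max(1,\alpha_1,\dots,\alpha_n)$ and $z_0=1/(2\bar\alpha)$. For $y>0$,
$$e^{-y}=\frac1{2\pi\mathrm i}\int_{\Re z=z_0}\Gamma(z)y^{-z}\,dz.$$
By Fubini's theorem,
$$T=\frac1{2\pi\mathrm i}\int_{\Re z=z_0}\Gamma(z)\,P_m(2^{-z})\,\eta^z\,Z(z)\,dz,\qquad Z(z)=\int_{[0,1]^n}\Psi\,u^{-z}x^{-z\alpha}\,dx. \tag{11}$$

Fix an integer $t>K\bar\alpha$ and integrate by parts $t$ times in each variable. On $\Re z=z_0$ all boundary terms vanish, and we obtain
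$$Z(z)=\prod_{\nu=1}^n\prod_{i=1}^t\frac1{\alpha_\nu z-i}\ \cdot\int_{[0,1]^n}\Big(\prod_\nu x_\nu^{t-\alpha_\nu z}\Big)\,\partial_1^t\cdots\partial_n^t\big(\Psi u^{-z}\big)\,dx .$$
On the strip $z_0\le\Re z\le K$, the last integral is holomorphic and bounded by $C(1+|z|)^{nt}\|\psi\|_{C^{nt}}$. Thus $Z$ extends meromorphically to the strip. Its poles lie among the numbers $i/\alpha_\nu$ with $1\le i\le t$ and $\alpha_\nu\ge1$, and they have order at most $n$.

If $m\ge t$, then also $m\ge\bar\alpha$, so $P_m(2^{-z})$ vanishes to order at least $n$ at each of these numbers. The integrand of (11) is therefore holomorphic on the strip. Since $\Gamma$ decays exponentially along vertical lines, uniformly in the strip, we may move the contour to $\Re z=K$.

On that line, $|P_m(2^{-z})|\le\Lambda_m$ and $|\eta^z|=\eta^K$. The rational prefactor of $Z$ is bounded there because $K$ is irrational. Hence $|T|\le C\Lambda_m\eta^K\|\psi\|_{C^{nt}}$. Summing over the finitely many inner orthants proves the lemma. ∎

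### C.2 Proof of Lemma 3

The constants $c,C>0$ below depend only on $\Omega$ and its charts, and may change from line to line.

*Polynomial curves entering $\Omega$.* By Fact 1, the images of the inner orthants, intersected with $[-1,1]^n$, cover $\Omega$ up to a null set. Since $\Omega$ is open, compactness shows that each $s\in\overline\Omega$ equals $\sigma(x)$ for some $x\in[0,1]^n$ in the closure of an inner orthant.

By the monomial form, there is an integer $q\ge1$ such that every defining function is at least $ct^q$ at the point $\sigma(x+t\mathbf 1)$, for $0<t\le1/2$. The defining functions are Lipschitz, so a ball of radius $ct^q$ about that point lies in $\Omega$.

Let $\varphi_s$ be the degree-$q$ Taylor polynomial at $0$ of $t\mapsto\sigma(x+t\mathbf 1)$. Its error is at most $Ct^{q+1}$. So there are $t_0,c_1>0$, independent of $s$, such that
$$\varphi_s(0)=s,\qquad|\varphi_s(t)-s|\le Ct,\qquad \mathrm{Ball}\big(\varphi_s(t),c_1t^q\big)\subseteq\Omega\quad\text{for }0<t\le t_0. \tag{12}$$

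*Extension in the uniform norm.* Let $G=\sup_\Omega|g|$ and $r=c_1(t_0D^{-2})^q$. For $|v|<r$, the polynomial $t\mapsto g(\varphi_s(t)+v)$ has degree at most $qD$. By (12), it is bounded by $G$ on $[t_0D^{-2},t_0]$. The extremal property of the Chebyshev polynomial $T_{qD}$ bounds its value at $0$ by
$$G\,T_{qD}\Big(1+\frac2{D^2-1}\Big)\le CG.$$
Thus $|g|\le CG$ on the $r$-neighborhood of $\Omega$.

*Passing to the $L^2$ norm.* Markov's inequality on line segments gives $|\nabla g|\le CD^2G/r$ on the $(r/2)$-neighborhood of $\Omega$. Choose $s\in\overline\Omega$ with $|g(s)|=G$. Then $|g|\ge G/2$ on a ball of radius $crD^{-2}$ about $s$.

Apply (12) with $t$ a small constant multiple of $rD^{-2}$. It shows that this ball meets $\Omega$ in volume at least $D^{-C}$. Therefore $G^2\le4D^C\int_\Omega g^2$. Since $D\ge2$, all remaining constants can be absorbed into the exponent. ∎

### C.3 Proof of Theorem 2

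Fix an instance and a step $h$, and work on the event $\mathcal E$ of Lemma 4. All thresholds on $N$ below are deterministic, but they may depend on the instance.

**An optimal action is trusted everywhere.** For each action $a$, let
$$\Omega_a=\{s\in(0,1)^n:\ Q^\star_a(s)>Q^\star_b(s)\text{ for all }b\text{ with }Q_b^\star\not\equiv Q_a^\star\}.$$
Call $a$ *active* if $\Omega_a\ne\emptyset$ and $a$ comes first, in the tie-breaking order of $\pi^\star$, among the actions with the same function $Q_a^\star$. For active $a$ we have $\pi_h^\star=a$ on $\Omega_a$.

Nonzero differences $Q_a^\star-Q_b^\star$ have null zero sets. So the sets $\Omega_a$ with $a$ active cover $\mathcal S$ up to a null set, and their closures cover $\mathcal S$.

For active $a$, Lemma 3 and (8) give $\ell_a^2\le2D^C/c_0$ within distance $D^{-C}$ of $\Omega_a$. For large $N$, this implies $\ell_a\le L$ within distance $2/L$ of $\Omega_a$. Hence $\kappa_a=1$ on $\overline{\Omega_a}$.

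Let $\pi^\circ_a(s)$ be the expression (4) evaluated at $q=Q_h^\star(s)$. At each state, some optimal action is kept with probability one. So $\pi^\circ$ is an optimal rule, and it does not depend on $j$.

**The benchmark has nearly the same moments as $\pi^\circ$.** Fix $j\ge4$, an action $a$, and $g\in\mathcal P$ with $\|g\|_a\le1$. For $E\ne\emptyset$, put
$$w_E=\prod_{(b,b')\in E}(Q_b^\star-Q^\star_{b'})_+,$$
and define $\widehat w_E$ in the same way from $\widehat Q$. By (4) and (5), $\int g(\pi_a^\circ-\widetilde\pi^j_a)$ is the sum over $E\neq\emptyset$ of
$$\underbrace{\int g\,u_{a,E}\big[\mathbf 1\{w_E>0\}-\Theta_m(w_E/\eta_j)\big]}_{(\mathrm I)}+\underbrace{\int g\,u_{a,E}\big[\Theta_m(w_E/\eta_j)-\Theta_m(\widehat w_E/\eta_j)\big]}_{(\mathrm{II})}.$$

The integrand of (I) vanishes where $w_E=0$, because $\Theta_m(0)=0$. If $w_E\not\equiv0$, apply Lemma 2 with $K=j$ and $\psi=gu_{a,E}$. This is allowed for large $N$, since $m\to\infty$. We have $\|g\|_{L^2}\le\sqrt N$, so Fact 2 and (3) give $\|\psi\|_{C^l}\le N^{1/2+o(1)}$ for the fixed order $l$ supplied by the lemma. Since $\eta_j^j=1/N$,
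$$|(\mathrm I)|\le N^{-1/2+o(1)}.$$

For (II), consider a state where $u_{a,E}\ne0$. By (3), $\ell_a\le L$ there, and $\ell_b\le L$ for every $b$ occurring in $E$. So $|g|\le L$, and (9) gives $|\widehat Q_b-Q_b^\star|\le2\delta_hL\le1$ for these $b$. It follows that $|w_E-\widehat w_E|\le C\delta_hL$, where $C$ depends only on $A$ and $H$. Therefore
$$|(\mathrm{II})|\le C\Lambda_mL^2\delta_h/\eta_j=N^{-1/2+1/j+o(1)}.$$

Taking the supremum over $g$ gives $\|\pi_a^\circ-\widetilde\pi_a^j\|_{a,*}\le N^{-1/2+1/j+o(1)}$. Hence, for each fixed $j$ and all large $N$,
$$e_j(\pi^\circ)\le N^{-1+1/j+o(1)}\le N^{-1+2/j}. \tag{13}$$

**Conclusion.** Gaps are nonnegative, so (7) gives $\Phi_j(\pi^\circ)\le\Phi_j(\pi)+e_j(\pi^\circ)$ for every rule $\pi$. By (13), $\pi^\circ\in\mathcal G_j$ for each fixed $j$ and all large $N$.

Fix $j\ge4$ with $2/j<\varepsilon$. For large $N$, the rule $\pi^\circ$ lies in all of $\mathcal G_4,\dots,\mathcal G_j$. Hence $\bar\jmath\ge j$ and $\widehat\pi_h\in\mathcal G_j$. Using (7) and (13) once more,
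$$\mathrm{Gap}_h(\widehat\pi_h)\le2N^{-1+2/j}.$$
By (6), on $\mathcal E$ we have $\mathrm{Reg}(\widehat\pi)\le2BHN^{-1+2/j}\le N^{-1+\varepsilon}$ for large $N$. Off $\mathcal E$ the regret is at most $H$, which gives the bound in expectation. ∎

## D Proofs for Section 6

### D.1 A Two-Point Inequality

Let all states and all logged actions be uniform. Rewards are zero after the first step. At the first step they are Bernoulli, with mean $\frac12+f(s)$ for action $2$ and mean $\frac12$ for every other action. Each $f\in\mathcal C_W$ with $\|f\|_\infty\le1/4$ defines an instance.

Take two such functions with $\|f-f'\|_\infty\le1/(4\sqrt N)$. The Kullback–Leibler divergence between the two datasets is at most $N\|f-f'\|_\infty^2/(3/16)\le1/3$. By Pinsker's inequality, their total variation distance is below $1/2$.

Every policy satisfies
$$\mathrm{Reg}_f+\mathrm{Reg}_{f'}\ge\Delta:=\int_{\{ff'<0\}}\min(|f|,|f'|).$$
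Therefore every algorithm satisfies
$$\mathbb P_f(\mathrm{Reg}_f\ge\Delta/2)+\mathbb P_{f'}(\mathrm{Reg}_{f'}\ge\Delta/2)\ge1/2. \tag{14}$$

### D.2 Proof of Theorem 3

**(a)** Apply (14) to the constant functions $\pm1/(8\sqrt N)$.

**(b)** For $\theta\in[0,1]$, let $f_\theta(s)=(s_1-\theta)/4$, where $s_1$ is the first coordinate. The pair $\theta$ and $\theta+N^{-1/2}$ has $\Delta=1/(16N)$. Put
$$p_N(\theta)=\mathbb P_{f_\theta}\big(\mathrm{Reg}\ge1/(32N)\big).$$
Integrating (14) over $\theta$ gives $\int_0^1p_N\ge(1-N^{-1/2})/4$. By the reverse Fatou lemma, some $\theta$ has $\limsup_Np_N(\theta)\ge1/4$.

**(c)** Suppose the series (2) converges. For $\tau>0$, apply Fact 4 with $t_0=\tau$ and $t_i=\min\{\tau,W_{i-1}/(iW_i)\}$. This sequence is nonincreasing by log-convexity, and its sum tends to zero as $\tau\to0$. The minimum changes only finitely many terms, so $|u^{(k)}|\le C_\tau2^kk!W_k$ for all $k$.

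Choose disjoint intervals $I_1,I_2,\dots$ in $[0,1]$. Translating such functions $u$ and dividing by $C_\tau$, we obtain nonzero functions $\psi_i$ supported in $I_i$, with $0\le\psi_i\le1$ and $|\psi_i^{(k)}|\le2^kk!W_k$.

Choose increasing integers $N_i\ge4^i$ with $\int\psi_i\ge1/\log N_i$. For $\omega\in\{\pm1\}^{\mathbb N}$, set
$$f_\omega(s)=\sum_i\frac{\omega_i\,\psi_i(s_1)}{8\sqrt{N_i}}.$$
The series converges uniformly with all its derivatives. The sum satisfies (1) with $R=2$, and $\|f_\omega\|_\infty\le1/4$.

At sample size $N_i$, flipping $\omega_i$ gives a pair to which (14) applies, with $\Delta\ge1/(8\sqrt{N_i}\log N_i)$. So for uniformly random signs,
$$\mathbb E_\omega\,\mathbb P_{f_\omega}\Big(\mathrm{Reg}\ge\frac1{16\sqrt{N_i}\log N_i}\Big)\ge\frac14\qquad\text{for every }i.$$
By the reverse Fatou lemma, there is one $\omega$ for which these probabilities have upper limit at least $1/4$. This instance proves (c). ∎
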